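\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Vector AR sequences with random coefficients and iterated random diffeomorphisms: Regeneration forces smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_n=F_n(X_{n-1})$, where the $F_n$ are i.i.d.\ $C^1$ diffeomorphisms of $\R^d$ or of a manifold. We prove that if this chain regenerates, or is Harris recurrent, then its regeneration law, or its invariant measure, has an integer dimension $k$. It is carried by countably many $k$-dimensional submanifolds and has a density with respect to their volume. The submanifolds are $C^\infty$ when the maps are, and they are orbits of Lie subgroups when the maps belong to a Lie group. No moment, contraction or density assumption is made on the law of $F_1$. As an application, we obtain in every dimension a necessary and sufficient condition for regeneration, Harris recurrence and absolute regularity of the stable sequence $X_n=\rho_nX_{n-1}+\epsilon_n$ with invertible random matrices $\rho_n$. The condition is that some transition function is not singular with respect to volume on the Zariski closure of the stationary support.
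\end{abstract}

\section{Introduction}
Consider the random coefficient autoregressive sequence
\begin{equation}\label{model}
X_n=\rho_nX_{n-1}+\epsilon_n,\qquad n\ge1,
\end{equation}
in $\R^d$. Here $\rho_n$ is an invertible matrix, $\epsilon_n$ is a vector, and the pairs $(\rho_n,\epsilon_n)$ are i.i.d.\ and independent of $X_0$. This is the affine case of the recursion
\begin{equation}\label{ifs}
X_n=F_n(X_{n-1}),\qquad n\ge1,
\end{equation}
with i.i.d.\ random maps $F_n$. For $d=1$, Athreya, Saha and Srivastava \cite{ASS} asked which laws of $(\rho_1,\epsilon_1)$ make \eqref{model} regenerative, and gave a sufficient condition in the form of a minorization by an unspecified measure $\phi$. Such a minorization is usually verified by assuming that some density exists (see \cite{FT,AP,Al,BDM}). Mokkadem \cite{Mo} and Boussama, Fuchs and Stelzer \cite{BFS} showed, for noise with a density, that in several dimensions $\phi$ may live on an algebraic variety of lower dimension. With discrete noise, even strong mixing can fail \cite{An}. These results leave open whether a chain can regenerate in some other way, for instance on a fractal set or on a rough surface adapted to a singular noise. In this paper we show that it cannot.

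Since we seek necessary conditions, we use a very weak notion of regeneration. A probability measure $\phi$ is a \emph{regeneration law} of $\{X_n\}$ if, possibly on an enlarged probability space, there are finite random times $T_1<T_2$ such that $X_{T_1}$ and $X_{T_2}$ are independent with common law $\phi$. The times need not be stopping times or have finite means. A sequence with i.i.d.\ cycles, as in \cite{ASS}, has a regeneration law. So does every Harris recurrent chain, although its cycles are in general only one-dependent (\cite{AN}, \cite[Section VII.3]{As}).

The main result, Theorem \ref{main}, can be read as a measurable counterpart of a topological theorem: a locally compact set which is homogeneous under ambient $C^r$ diffeomorphisms is a $C^r$ submanifold. That theorem is due to Repov\v s, Skopenkov and \v S\v cepin \cite{RSS} for $r=1$ and to Wilkinson \cite{Wi} for $r>1$. In our setting no locally compact homogeneous set is available, and the maps match the measure only asymptotically. For a group acting on itself, the result is related to the Mackey--Weil converse of Haar's theorem \cite{Mac}. Absolute continuity of invariant measures of random diffeomorphisms has also been derived from dynamical hypotheses of a different kind (see \cite{BEFR}).

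In Section 2 we establish two algebraic properties of the limit distribution of \eqref{model}. In Section 3 we prove that regeneration laws and Harris measures of \eqref{ifs} have densities on submanifolds. In Section 4 these results are combined into a necessary and sufficient condition for \eqref{model}, and we treat autoregressions of higher order and products of random matrices. Two lemmas are proved in the appendix.

We write $\HH^k$ for Hausdorff measure, $B(x,r)$ for open balls, $|A|$ for the Lebesgue measure of a set, $|\mu|$ for the variation of a signed measure, and $\Pb^{(n)}(x,\cdot)$ for the $n$-step transition function. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

\section{Limit distribution of $X_n$}
In this section $F_n(x)=\rho_nx+\epsilon_n$. We call \eqref{model} \emph{stable} if, with probability 1, $\rho_1\cdots\rho_n\to0$ and the series
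\[
X_\infty=\sum_{n\ge1}\rho_1\cdots\rho_{n-1}\epsilon_n
\]
converges. This holds when $\log^+\|\rho_1\|$ and $\log^+|\epsilon_1|$ are integrable and the top Lyapunov exponent is negative \cite{BP}. In the stable case $X_n$ converges in distribution to the law $\pi$ of $X_\infty$, whatever $X_0$ is. The stationary sequence is a factor of an i.i.d.\ sequence, so it is ergodic and aperiodic.

Let $Z$ be the smallest real algebraic set containing $\supp\pi$, and put
\[
\ell=\dim Z,\qquad \sigma=\HH^\ell|_Z.
\]
The set $Z$ is a finite union of manifolds whose largest dimension is $\ell$, so $\sigma$ is $\sigma$-finite. Stationarity gives $F_1(Z)\subset Z$ with probability 1. Decreasing sequences of algebraic sets terminate and $F_1$ is invertible, so in fact $F_1(Z)=Z$.

\begin{theorem}\label{alg}
Let \eqref{model} be stable.
\begin{enumerate}[(a)]
\item A polynomial which is not identically zero on $Z$ is non-zero $\pi$-almost everywhere.
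\item If $\pi\ll\HH^k$ and $\pi(\Sigma)>0$ for some $k$-dimensional real analytic submanifold $\Sigma$, then $k=\ell$.
\end{enumerate}
\end{theorem}
The martingale below is the one used in \cite{ASS} to exclude atoms. For a result on self-affine curves related to (b), see \cite{FK}.

\begin{proof}
Put $\Phi_n=F_1\circ\cdots\circ F_n$. For a Borel set $A$, martingale convergence gives
\begin{equation}\label{mart}
\pi(\Phi_n^{-1}A)=\Pb(X_\infty\in A\mid F_1,\dots,F_n)\longrightarrow \mathbb I(X_\infty\in A)\quad\text{with probability }1.
\end{equation}
Let $W_m$ be the space of restrictions to $Z$ of polynomials of degree at most $m$, with any norm.

(a) Suppose that $0\ne P\in W_m$ and $\pi(P=0)>0$. By \eqref{mart} there is a realization with $\Phi_n(Z)=Z$ for all $n$ and $\pi(P\circ\Phi_n=0)\to1$. A limit point of $P\circ\Phi_n/\|P\circ\Phi_n\|$ has norm one and vanishes $\pi$-almost everywhere. It then vanishes on $Z$, a contradiction.

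(b) Since $\HH^k(Z)>0$, we have $k\le\ell$. If $k=0$, then $\pi$ has an atom and $Z$ is a point by (a). Suppose that $0<k<\ell$. We may assume that $\Sigma$ is the graph of a bounded analytic function over an open ball $O\subset\R^k$. As $\HH^k(\Sigma\cap Z)>0$, analyticity gives $\Sigma\subset Z$.

Apply \eqref{mart} to $\Sigma$, and note that $\Phi_n\to X_\infty$ uniformly on bounded sets. We obtain a contraction $g=\Phi_n$ with
\[
g(Z)=Z,\qquad \overline{g(\Sigma)}\subset O\times\R^{d-k},\qquad \pi(\Sigma\cap g^{-1}\Sigma)>0.
\]
Analyticity gives $g(\Sigma)\subset\Sigma$, and hence $\overline{g(\Sigma)}\subset\Sigma$. Thus the fixed point of $g$ lies in $\Sigma$. Take it as the origin, and choose $\lambda<1$ and an integer $q$ with $\|g\|\le\lambda$ and $\|g^{-1}\|\le\lambda^{-q}$.

Some $\ell$ coordinates are algebraically independent on $Z$, so $\dim W_m\ge\binom{m+\ell}{\ell}$. For large $m$ this exceeds $\binom{qm+k}{k}$, the number of Taylor coefficients of order at most $qm$ on $\Sigma$. Hence some non-zero $P\in W_m$ is $O(|y|^{qm+1})$ on $\Sigma$. As $j\to\infty$,
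\[
P(g^jy)=O(\lambda^{(qm+1)j})\quad(y\in\Sigma),\qquad
\|P\|=\|(P\circ g^j)\circ g^{-j}\|\le C\lambda^{-qmj}\|P\circ g^j\|.
\]
A limit point of $P\circ g^j/\|P\circ g^j\|$ therefore vanishes on $\Sigma$, contrary to (a).
\end{proof}

We show next that regeneration supplies the hypotheses of part (b).

\section{Harris recurrence of $X_n$}
Let $M$ be a second countable smooth Riemannian manifold of dimension $d$, and let the $F_n$ in \eqref{ifs} be i.i.d.\ random elements of $C^1(M,M)$. Put $U(x,\cdot)=\sum_{n\ge1}2^{-n}\Pb^{(n)}(x,\cdot)$.

\medskip\noindent\textbf{Definition 1.} A probability measure $\phi$ on $M$ is \textbf{communicating} if $\phi\ll U(x,\cdot)$ for $\phi$-almost every $x$.
\medskip

If the chain is $\phi$-irreducible on an absorbing set, then every probability measure equivalent to $\phi$ is communicating. This covers the invariant measure of a Harris recurrent chain, whether finite or not.

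Every regeneration law $\phi$ is communicating too. Indeed, let $\Lambda=\sum_{n\ge0}2^{-n-1}\Pb(X_n\in\cdot)$. Summing over the values of $T_1$ and $T_2$ shows that $\phi\otimes\phi$ has a density $w$ with respect to $\Lambda(dx)U(x,dy)$. By uniqueness of disintegration, $\phi(dy)$ is proportional to $w(x,y)U(x,dy)$ for $\phi$-almost every $x$.

\begin{theorem}\label{main}
Suppose that for every $x$ the derivative $DF_1(x)$ is invertible with probability 1. Let $\phi$ be communicating. Then there is an integer $0\le k\le d$ with the following properties.
\begin{enumerate}[(a)]
\item $\phi\ll\HH^k$, and $\phi$ is carried by countably many $k$-dimensional $C^1$ submanifolds.
\item If the $F_n$ are $C^\infty$, these submanifolds can be taken to be $C^\infty$.
\item If the $F_n$ are i.i.d.\ elements of a second countable Lie group $G$ acting smoothly on $M$, then $\phi$ is carried by countably many $k$-dimensional orbits of connected, not necessarily closed, Lie subgroups of $G$.
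\end{enumerate}
\end{theorem}

The proof rests on five lemmas. The arguments are local, so we work in charts, take each compact set $K$ below inside one chart, and use Euclidean notation. The first lemma says that $\phi$ looks the same near almost all points, at all small scales simultaneously.

\begin{lemma}\label{hom}
There are a non-decreasing function $h_0>0$ with $h_0(2r)\le Ch_0(r)$, and countably many compact sets $K$ which together carry $\phi$, such that the following holds for each $K$. Uniformly in $y\in K$, $\phi(B(y,r))\asymp h_0(r)$ as $r\to0$. For each $x\in K$ there are numbers $c_y>0$ and diffeomorphisms $g_y$ defined on a fixed ball about $x$, both depending continuously on $y\in K$, such that $c_x=1$, $g_x=\mathrm{id}$, $g_y(x)=y$ and
\begin{equation}\label{tv}
\sup_{y\in K}\big|\phi-c_y(g_y)_*\phi\big|(B(y,r))=o(h_0(r)).
\end{equation}
Continuity of $g_y$ is meant in $C^1$, in $C^\infty$ and in $G$ in cases (a), (b) and (c) respectively.
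\end{lemma}
\begin{proof}
Let $\mathcal G$ be the Polish space $C^1(M,M)$, $C^\infty(M,M)$ or $G$, according to the case. Let $\mu=\sum_n2^{-n}\Pb(F_n\circ\cdots\circ F_1\in\cdot)$, so that $U(x,\cdot)$ is the image of $\mu$ under $g\mapsto g(x)$. When $Dg(x)$ is invertible, $g_*\phi$ denotes the image of the restriction of $\phi$ to a neighbourhood of $x$ on which $g$ is a diffeomorphism. Call $(g,x)$ \emph{good} if $x\in\supp\phi$, $Dg(x)$ is invertible, and for some $c=c(g,x)\in[0,\infty)$,
\begin{equation}\label{good}
|\phi-c\,g_*\phi|(B(g(x),r))=o\big(g_*\phi(B(g(x),r))\big).
\end{equation}
It suffices to use rational radii and a countable base of neighbourhoods, so the good set and the function $c$ are Borel. Apply the Lebesgue--Besicovitch differentiation theorem for each fixed $g$ and each basic neighbourhood. By the chain rule and Fubini's theorem, $\mu\otimes\phi$-almost every pair is good.

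The set $\mathcal E=\{(x,g(x)):(g,x)\text{ good}\}$ is a Souslin set, hence universally measurable. For $\phi$-almost every $x$ its section at $x$ has full $U(x,\cdot)$-measure, and therefore full $\phi$-measure. So for $\phi\otimes\phi$-almost every $(x,y)$, both $(x,y)$ and $(y,x)$ lie in $\mathcal E$. Also $\liminf_{r\to0}r^{-d}\phi(B(y,r))>0$ for almost every $y$. For such a pair, a good $(g,x)$ with $g(x)=y$ must have $c>0$. Otherwise, for some $\kappa>1$,
\[
\phi(B(y,r))=o\big(\phi(B(x,\kappa r))\big)=o\big(\phi(B(y,\kappa^2r))\big),
\]
and $\phi(B(y,r))$ would decay faster than every power of $r$.

By Fubini's theorem and the Jankov--von Neumann selection theorem, there are a point $x_0$ and a $\phi$-measurable map $y\mapsto\gamma_y\in\mathcal G$ such that, for almost every $y$, the pair $(\gamma_y,x_0)$ is good, $\gamma_y(x_0)=y$ and $a_y=c(\gamma_y,x_0)>0$. By Lusin's theorem, $\phi$ is carried by countably many compact sets $K$ of positive measure on which $\gamma_y$ and $a_y$ are continuous. By compactness the $\gamma_y$, $y\in K$, are $\kappa$-bi-Lipschitz diffeomorphisms on a fixed ball about $x_0$, for some $\kappa$. By Egorov's theorem we may also assume that \eqref{good} holds uniformly on $K$. With $h_0(r)=\phi(B(x_0,r))$ we get, for small $r$,
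\[
C^{-1}h_0(r/\kappa)\le\phi(B(y,r))\le Ch_0(\kappa r),\qquad y\in K.
\]
Take a $\phi$-density point $x$ of $K$, and cover $K\cap B(x,r)$ by boundedly many balls of radius $r/(2\kappa^2)$ centred in $K$. This gives $h_0(r/\kappa)\le C'h_0(r/(2\kappa))$. Hence $h_0$ is doubling and $\phi(B(y,r))\asymp h_0(r)$ on $K$. Finally, for any $x\in K$, put $g_y=\gamma_y\circ\gamma_x^{-1}$ and $c_y=a_y/a_x$. Then \eqref{tv} follows from \eqref{good} for $\gamma_y$ and $\gamma_x$, together with doubling.
\end{proof}

These properties pass to compact subsets of $K$. For the next two lemmas fix $K$ and a $\phi$-density point $x$ of $K$. Put $\chi(z)=(1-|z|)^+$ and
\[
h(r)=\int\chi\Big(\frac{z-x}r\Big)\phi(dz)\asymp h_0(r),\qquad \phi_{y,r}(A)=\frac{\phi(y+rA)}{h(r)}.
\]
For a linear subspace $V$, let $p_V$ be the orthogonal projection onto $V$, and let $\lambda_V$ be Lebesgue measure on $V$ normalized by $\int\chi\,d\lambda_V=1$. We use the tangent measures of Preiss \cite{Pr}. Their identification with Haar measures is analogous to Mattila's argument for unique tangent measures \cite{Mat2}, though uniqueness is not known here at the outset.

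\begin{lemma}\label{flat}
There are an integer $k$ and $k$-dimensional subspaces $V(r)$ such that $\phi_{y_n,r_n}\to\lambda_V$ vaguely whenever $r_n\to0$, $V(r_n)\to V$ and $y_n\to x$ in $K$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the set of vague limit points of $\phi_{x,r}$ as $r\to0$. By doubling, every sequence $r_n\to0$ has a subsequence along which $\phi_{x,r_n}$ converges, and $0\in\supp\tau$ for all $\tau\in\mathcal T$. The set $\mathcal T$ is closed. With $\tau$ it contains the dilates $\tau^t(A)=\tau(tA)/\int\chi(z/t)\tau(dz)$, $t>0$.

If $y_n\to x$ in $K$, the uniformly bi-Lipschitz maps $z\mapsto(g_{y_n}(x+r_nz)-y_n)/r_n$ tend to the identity. So \eqref{tv} gives
\begin{equation}\label{move}
\phi_{x,r_n}\to\tau\quad\Longrightarrow\quad\phi_{y_n,r_n}\to\tau.
\end{equation}
If $z\in\supp\tau$, then, $x$ being a density point, we can choose $y_n\in K$ with $(y_n-x)/r_n\to z$. By \eqref{move}, $\tau$ is invariant under translation by $z$. Thus $H=\supp\tau$ is a closed subgroup of $\R^d$, and $\tau$ is a Haar measure on it. The group $H$ is the direct sum of a subspace $H^0$ and a discrete group. Hence $\tau^t\to\lambda_{H^0}$ as $t\to0$, and $\tau^t\to\lambda_{\operatorname{span}H}$ as $t\to\infty$.

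Let $k$ be the least dimension of a subspace $W$ with $\lambda_W\in\mathcal T$. Then $\dim H^0\ge k$ for every $\tau\in\mathcal T$. Define the continuous functional
\[
b(\tau)=\min_{\dim V=k}\int\dist(z,V)\chi(z)\,\tau(dz).
\]
We claim that $b(\phi_{x,r})\to0$. If not, choose $\eta>0$ smaller than its upper limit and smaller than $b(\lambda_W)$ for every $W$ of dimension greater than $k$. Take $R_n\to0$ with $\phi_{x,R_n}\to\lambda_W$ and $\dim W=k$. Let $r_n$ be the largest $r<R_n$ with $b(\phi_{x,r})=\eta$. Since $\lambda_W$ is dilation invariant, $R_n/r_n\to\infty$. A limit point $\tau$ of $\phi_{x,r_n}$ thus has $b(\tau)=\eta$ and $b(\tau^t)\le\eta$ for all $t\ge1$. Letting $t\to\infty$ gives $\dim\operatorname{span}H\le k$. Then $b(\tau)=0$, a contradiction.

So every $\tau\in\mathcal T$ satisfies $b(\tau^t)=0$ for all $t$. Hence $\dim\operatorname{span}H\le k\le\dim H^0$, and $\tau=\lambda_H$ with $\dim H=k$. Let $V(r)$ attain the minimum in $b(\phi_{x,r})$, and apply \eqref{move}.
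\end{proof}

Flat tangent measures do not by themselves imply rectifiability \cite{Pr}. Here we know in addition that at each scale one plane serves all nearby points of $K$. This prevents the plane from turning.

\begin{lemma}\label{rect}
A neighbourhood of $x$ in $K$ lies in a $k$-dimensional Lipschitz graph, and $h_0(r)\asymp r^k$ as $r\to0$.
\end{lemma}
\begin{proof}
In this proof $c$ and $C$ depend only on $d$, and $\eta>0$ is small in terms of $d$. Choose $R$ so small that, with $K'=K\cap\overline{B(x,R)}$, the following hold for all $y,y'\in K'$ and $0<r\le R$:
\begin{enumerate}[(i)]
\item $\phi(B(z,r/4))\ge ch(r)$ and $\phi(B(z,r))\le Ch(r)$ if $z\in y+V(r)$ and $|z-y|\le2r$;
\item $\dist(y'-y,V(r))\le\eta r$ if $|y'-y|\le r/\eta$;
\item $\|p_{V(r)}-p_{V(r')}\|\le\eta$ if $\eta^2r\le r'\le r$;
\item $\phi(B(x,R)\setminus K)\le\eta h(R)$.
\end{enumerate}
Property (iv) holds because $x$ is a density point. The others follow from Lemma \ref{flat} by passing to subsequences. For (ii), note that $\phi_{y_n,r_n}$ and $\phi_{y_n',r_n}$ have the same limit $\lambda_V$, which is therefore invariant under translation by any limit of $(y_n'-y_n)/r_n$.

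If $k=0$, then $K'=\{x\}$ by (ii), and $x$ is an atom by (i) and (iv). Let $k\ge1$. Take $x=0$ and $V(R)=\R^k$, and write $p=p_{V(R)}$ and $p^\perp=I-p$. By (ii), $|p^\perp y|\le\eta R$ on $K'$. Consider the statement
\begin{equation}\label{boot}
\|p_{V(t)}-p\|\le1/10\quad\text{for all }t\in[r,R].
\end{equation}
By (iii) it holds for $r=\eta^2R$. We assume it for some $r\le\eta^2R$ and deduce it for $\eta^2r$.

\emph{Step 1: a lower bound for $h$.} Apply (ii) at the scale $\min(|y-y'|,R)$ and use \eqref{boot}. This gives
\begin{equation}\label{cone}
|p^\perp(y-y')|\le|p(y-y')|\quad\text{for }y,y'\in K'\text{ with }|y-y'|\ge r.
\end{equation}
So for $t\in[r,R]$ a maximal $t$-separated subset of $K'$ has at most $C(R/t)^k$ points. By (i) and (iv), $ch(R)\le\phi(K')\le C(R/t)^kh(t)$. Hence
\begin{equation}\label{lower}
h(t)\ge c\,(t/R)^kh(R),\qquad r\le t\le R.
\end{equation}

\emph{Step 2: the projection of $K'$ has few holes.} Let $\Delta$ be the ball of radius $R/10$ about $0$ in $\R^k$. Put $t(u)=\dist(u,pK')$ and $\Delta_r=\{u\in\Delta:t(u)\ge r\}$. For $u\in\Delta_r$ and $t=t(u)\le R/10$, choose $y\in K'$ with $|py-u|=t$, and $z\in y+V(t)$ with $pz=u$. Then $|z-y|\le2t$. The ball $B(z,t/4)$ lies in $B(0,R)$, and it misses $K$ because its projection misses $pK'$. Its mass is at least $c(t/R)^kh(R)$, by (i) and \eqref{lower}.

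By Vitali's lemma, there are disjoint balls $B(u_i,t(u_i)/4)$ in $\R^k$, with $u_i\in\Delta_r$, whose fivefold enlargements cover $\Delta_r$. The corresponding balls in $\R^d$ are disjoint. So (iv) gives
\begin{equation}\label{holes}
|\Delta_r|\le C\sum_it(u_i)^k\le C\eta R^k.
\end{equation}

\emph{Step 3: the slope of $V(r)$ is small.} Let $\mathcal N$ be a maximal $r$-separated subset of $K'$. By \eqref{cone} and Kirszbraun's theorem, $\mathcal N$ lies in the graph of a 1-Lipschitz map $f:\R^k\to\R^{d-k}$. Composing with the nearest point projection onto a ball, we may assume that $|f|\le\eta R$. The plane $V(r)$ is the graph of a linear map $\Theta$ with $\|\Theta\|\le1$.

Let $e\in\R^k$ be a unit vector, $s=r/(4\eta)$ and $u\in\frac12\Delta$. If neither $u$ nor $u+se$ lies in $\Delta_r$, each is within $2r$ of the projection of a point of $\mathcal N$. These two points are at distance at most $2(s+4r)\le r/\eta$. So (ii) gives
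\[
|f(u+se)-f(u)-s\Theta e|\le9r=36\eta s.
\]
The remaining $u\in\frac12\Delta$ have measure at most $C\eta R^k$ by \eqref{holes}, and for them the left side is at most $2s$. On the other hand, by cancellation,
\[
\Big|\int_{\frac12\Delta}\big(f(u+se)-f(u)\big)\,du\Big|\le CsR^{k-1}\sup|f|\le C\eta sR^k.
\]
Hence $\|\Theta\|\le C\eta$. For small $\eta$, (iii) now gives \eqref{boot} with $\eta^2r$ in place of $r$.

By induction, \eqref{cone}--\eqref{holes} hold for arbitrarily small $r$. Thus $K'$ lies in a Lipschitz graph, $h(t)/t^k$ is bounded below, and $|pK'|\ge|\Delta|-C\eta R^k>0$. The last fact shows that $K'$ contains at least $c(R/t)^k$ points which are $t$-separated. The balls of radius $t/4$ about them are disjoint, so (i) shows that $h(t)/t^k$ is bounded above.
\end{proof}

Suppose now that $0<k<d$ and that $K$ lies in a $k$-dimensional $C^1$ submanifold $\Sigma$. Call $x\in K$ a \emph{matching point} if the maps $g_y$ attached to $x$ satisfy
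\begin{equation}\label{match}
\sup_{y\in K}\HH^k\{z\in\Sigma\cap B(x,r):\ z\notin K\text{ or }g_y(z)\notin\Sigma\}=o(r^k).
\end{equation}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{smooth}
In case (b), let $x$ be a matching point. For every $m\ge1$ there is a $k$-dimensional $C^\infty$ submanifold $\Sigma'$, tangent to $\Sigma$ at $x$, such that $\dist(z,\Sigma')=O(|z-x|^{m+1/2})$ for $z\in K$.
\end{lemma}

\begin{lemma}\label{lie}
In case (c), let $\Sigma$ be $C^\infty$ and let $x$ be a matching point. Then a neighbourhood of $x$ in $K$ lies in a $k$-dimensional orbit of a connected Lie subgroup of $G$.
\end{lemma}

We also need the following standard inequality of Remez type. If $P$ is a polynomial of degree at most $m$ on $\R^k$, $B$ is a ball, and $A\subset B$ has $|A|\ge|B|/2$, then
\begin{equation}\label{remez}
\sup_B|P|\le C_{k,m}\sup_A|P|.
\end{equation}

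\begin{proof}[Proof of Theorem \ref{main}]
(a) Since $h_0(r)\asymp r^k$, the integer $k$ depends on neither $K$ nor $x$. On each $K$ we have $\phi(B(y,r))\asymp r^k$, and so $\phi|_K\asymp\HH^k|_K$ by the density comparison theorem \cite[Theorem 6.9]{Mat1}. By Lemma \ref{rect}, countably many Lipschitz graphs cover the density points of $K$. Each graph is covered, up to an $\HH^k$-null set, by countably many $C^1$ submanifolds.

Parts (b) and (c) are trivial if $k=0$. If $k=d$, then (b) is trivial. In case (c) each $K$ then lies in a $G$-orbit of positive volume, which is a countable union of open orbits of the identity component. So let $0<k<d$.

By the density theorem and Egorov's theorem, we can subdivide the sets $K$ so that each lies in one of the submanifolds $\Sigma$ and $\sup_{y\in K}\phi(B(y,r)\setminus\Sigma)=o(r^k)$. By \eqref{tv} the same bound holds for $(g_y)_*\phi$. The $g_y$ are uniformly Lipschitz and $\phi|_K\asymp\HH^k|_K$, so every $\HH^k$-density point of $K$ in $\Sigma$ satisfies \eqref{match}. Thus almost every point is a matching point.

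(b) We may assume that $\Sigma$ is the graph of a $C^1$ function $f$, and that $K$ lies over a compact set $E\subset\R^k$. Write the manifolds of Lemma \ref{smooth} as graphs in these coordinates. For almost every $v\in E$ and every $m$ we obtain a polynomial $P_{v,m}$ of degree at most $m$ with
\[
|f(u)-P_{v,m}(u)|\le C_{v,m}|u-v|^{m+1/2},\qquad u\in E.
\]
At density points these polynomials are unique by \eqref{remez}, so they are the truncations of one formal series.

Let $E_{m,j}$ be the closed set of $v\in E$ at which such a polynomial exists with its coefficients and $C_{v,m}$ bounded by $j$, and at which $E$ fills at least half of $B(v,r)$ for all $r\le1/j$. For suitable $j_m$, the set $E'=\bigcap_mE_{m,j_m}$ has measure arbitrarily close to $|E|$. If $v,v'\in E'$ and $t=|v-v'|\le1/j_m$, then \eqref{remez} on $B(v,t)$ gives
\[
|D^i(P_{v,m}-P_{v',m})(v)|\le C_mt^{m+1/2-i},\qquad 0\le i\le m.
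\]
These are Whitney's compatibility conditions of every order. By his extension theorem \cite{Wh}, $f$ agrees on $E'$ with a $C^\infty$ function.

(c) Repeat the subdivision with the $C^\infty$ submanifolds from (b), and apply Lemma \ref{lie} at the matching points.
\end{proof}

The following examples show that curved submanifolds occur even in \eqref{model}, and that the hypotheses on the maps are needed.

\medskip\noindent\textbf{Example 1:} Let $Y_n=Y_{n-1}/2+e_n$ with i.i.d.\ standard normal $e_n$. By the binomial theorem, $X_n=(Y_n,Y_n^2,\dots,Y_n^d)$ satisfies a stable recursion \eqref{model}, in which $\rho_n$ is triangular with diagonal entries $2^{-1},\dots,2^{-d}$. It is Harris recurrent on the moment curve. For $d\ge2$ its stationary law is singular, yet gives no mass to any hyperplane.

\medskip\noindent\textbf{Example 2:} With $\rho_1=0$, any law is a regeneration law, so invertibility cannot be dropped. Nor can $C^1$ be replaced by bi-Lipschitz. Identify the ternary Cantor set $\mathcal C$ with the group $\{0,1\}^{\mathbb N}$. For $t\in\mathcal C$, the map $u\mapsto u\oplus t$ is a 3-Lipschitz involution of $\mathcal C$. Extend it to $s_t:\R\to\R$, linearly on the gaps and by constants outside $[0,1]$. The map
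\[
(u,v)\mapsto\big(v+s_t(u),\ u-s_t(v+s_t(u))\big)
\]
is a bi-Lipschitz homeomorphism of $\R^2$, and it sends $(u,0)$ to $(u\oplus t,0)$ for $u\in\mathcal C$. If $t$ has the Haar distribution, the resulting chain on $\mathcal C\times\{0\}$ is i.i.d.\ from time 1, with a law of dimension $\log2/\log3$.

\section{Criteria for regeneration and absolute regularity}
For a stationary Markov chain with marginal law $\pi$, put
\[
\beta(n)=\int\sup_A|\Pb^{(n)}(x,A)-\pi(A)|\,\pi(dx).
\]
The chain is \emph{absolutely regular} if $\beta(n)\to0$. We call it Harris recurrent if it is so on an absorbing set of full $\pi$-measure. We use two known facts (see \cite[Section 3.2]{Br}). The chain is Harris recurrent if and only if it is ergodic and $\beta(n)<1$ for some $n$. It is absolutely regular if and only if it is Harris recurrent and aperiodic.

\begin{theorem}\label{crit}
Let \eqref{model} be stable, let $X_0$ have law $\pi$, and let $\sigma$ be the volume on the Zariski closure $Z$ of $\supp\pi$. The following are equivalent.
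\begin{enumerate}[(i)]
\item $\{X_n\}$ has a regeneration law.
\item $\{X_n\}$ is Harris recurrent.
\item $\{X_n\}$ is absolutely regular.
\item For some $n$, the set of $x$ for which $\Pb^{(n)}(x,\cdot)$ is not singular with respect to $\sigma$ has positive $\pi$-measure.
\end{enumerate}
When these conditions hold, $\pi\ll\sigma$.
\end{theorem}
\begin{proof}
We first observe that if a non-zero finite measure $\phi$ satisfies $\phi\ll\pi$ and $\phi\ll\HH^k$, then $\pi\ll\HH^k$. Indeed, if $\pi(A)>0$, ergodicity gives $U(x,A)>0$ for $\pi$-almost every $x$. So $\phi(g^{-1}A)>0$ for some invertible affine map $g$, and hence $\HH^k(A)>0$.

Assume (i), with regeneration law $\phi$. Every $X_n$ has law $\pi$, so $\phi\ll\pi$. Apply Theorem \ref{main} to the affine group. Orbits of its Lie subgroups are countable unions of analytic submanifolds. Thus $\phi\ll\HH^k$, and $\phi$ gives positive mass to a $k$-dimensional analytic submanifold. By the observation, the same is true of $\pi$. Theorem \ref{alg}(b) gives $k=\ell$, so $\phi\ll\pi\ll\sigma$. Since $\phi\ll U(x,\cdot)$ for $\phi$-almost every $x$, (iv) follows.

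Assume (iv), and let $Q(x,\cdot)$ be the part of $\Pb^{(n)}(x,\cdot)$ which is absolutely continuous with respect to $\sigma$. The observation, applied to $\int Q(x,\cdot)\pi(dx)\le\pi$, gives $\pi\ll\sigma$. For $\pi$-almost every $x$, the measure $\Pb^{(n)}(x,\cdot)$ is carried by $\{d\pi/d\sigma>0\}$, and so $Q(x,\cdot)\ll\pi$. Hence $\beta(n)<1$. As the chain is ergodic and aperiodic, (iii) holds. The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are the known results quoted above and in Section 1.
\end{proof}

\noindent\textbf{Remark 1.} If $F_1$ leaves no non-empty proper algebraic subset of $\R^d$ invariant with probability 1, then $\sigma$ is Lebesgue measure. In that case a singular stationary law rules out regeneration and absolute regularity. Absolute continuity of $\pi$ alone is not sufficient, as $\rho_1=1/2$ with fair Bernoulli noise shows \cite{An}.

\medskip\noindent\textbf{Remark 2.} Conditions (i)--(iv) also follow if, for some initial law, $\{X_n\}$ has i.i.d.\ cycles of finite mean length $a$. The law of large numbers for the cycles and the convergence of $X_n$ in distribution give $\phi\le a\pi$. The proof of (i)$\Rightarrow$(iv) used the initial law only to get $\phi\ll\pi$.
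\medskip

For scalar autoregressions of any order, the variety disappears from the criterion.

\begin{corollary}
Let $Y_n=a_{n,1}Y_{n-1}+\dots+a_{n,d}Y_{n-d}+e_n$, where the vectors $(a_{n,1},\dots,a_{n,d},e_n)$ are i.i.d.\ and $\Pb(a_{1,d}=0)=0$. Suppose that the companion recursion for $X_n=(Y_n,\dots,Y_{n-d+1})$ is stable and that its stationary solution is not constant. Then the stationary sequence $\{Y_n\}$ is absolutely regular if and only if, for some $n$ and with positive probability, the conditional law of $X_n$ given $X_0$ is not singular with respect to Lebesgue measure on $\R^d$. In that case $X_0$ has a density.
\end{corollary}
\begin{proof}
Absolute regularity is the same property for $\{Y_n\}$ and $\{X_n\}$. The stated condition forces $Z=\R^d$. By Theorem \ref{crit}, it remains to show that absolute regularity forces $Z=\R^d$ as well.

If $Z\ne\R^d$, let $q\le d$ be least such that $P(Y_1,\dots,Y_q)=0$ with probability 1 for some non-zero polynomial $P$. Then $P$ involves $Y_q$. Its leading coefficient in $Y_q$ is non-zero with probability 1, by minimality and Theorem \ref{alg}(a). So each $Y_n$ is one of finitely many values determined by its $q-1$ predecessors. Hence $\Pb^{(n)}(x,\cdot)$ is atomic for all $n$ and $\pi$-almost every $x$. Now (iv) gives $\ell=0$, and $Z$ is a single point by Theorem \ref{alg}(a). This was excluded.
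\end{proof}

Harris recurrence of the direction of $\rho_n\cdots\rho_1x$ is a tool in the study of the tails of $X_\infty$ (see \cite{AM}). Theorem \ref{main} shows what it requires.

\begin{corollary}
Let $d\ge2$, and suppose that the support of the law of $\rho_1$ generates a Zariski dense subgroup of $SL_d(\R)$. If a stationary chain $X_n=\rho_nX_{n-1}$ on projective space is Harris recurrent, then its marginal law $\nu$, the Furstenberg measure, is absolutely continuous.
\end{corollary}
\begin{proof}
By Theorem \ref{main}, $\nu\ll\HH^k$, and $\nu$ is carried by countably many connected analytic pieces $\Sigma_i$ of $k$-dimensional orbits. Let $\mathfrak l_i\subset\mathfrak{sl}_d$ consist of the elements whose vector fields are tangent to $\Sigma_i$. These fields span the tangent spaces of $\Sigma_i$. If $\HH^k(g\Sigma_i\cap\Sigma_j)>0$, analyticity gives $\mathrm{Ad}(g)\mathfrak l_i=\mathfrak l_j$. So the map equal to $\mathfrak l_i$ on $\Sigma_i$ is well defined almost everywhere, and it sends $\nu$ to an atomic stationary measure for the adjoint action.

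The atoms of largest mass form a finite set which is invariant under $\rho_1$ with probability 1. By Zariski density and connectedness, each of them is fixed by $SL_d(\R)$, and so equals $0$ or $\mathfrak{sl}_d$. Thus $k=0$ or $k=d-1$. If $k=0$, the largest atoms of $\nu$ would in the same way be fixed by $SL_d(\R)$, which is impossible.
\end{proof}

\section{Appendix}
The first proof follows the pattern of Simon's scaling argument for Schauder estimates \cite{Si}, with \eqref{match} in place of a differential equation.

\begin{proof}[Proof of Lemma \ref{smooth}]
Take $x=0$, and write $\Sigma$ near $0$ as the set of points $\hat u=(u,f(u))$, where $f$ is $C^1$, $f(0)=0$ and $Df(0)=0$. Let $p$ be the projection onto $\R^k$, and let $B_r$ be the closed ball of radius $r$ about $0$ in $\R^k$. Put $E=\{u\in B_{r_0}:\hat u\in K\}$. By \eqref{match}, $E$ has density one at $0$. We take $r_0$ so small that $E$ fills at least half of $B_r$ for all $r\le r_0$.

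Put $\alpha=m+1/2$. Let $\mathcal P$ be the space of $\R^{d-k}$-valued polynomials of degree at most $m$ which vanish at $0$, and let $P^r$ attain
\[
\omega(r)=\min_{P\in\mathcal P}\ \sup_{E\cap B_r}|f-P|=o(r).
\]
By \eqref{remez},
\begin{equation}\label{tele}
\sup_{B_r}|P^{2r}-P^r|\le C\omega(2r).
\end{equation}
It suffices to prove that $\omega(r)=O(r^\alpha)$. For then, summing \eqref{tele} over dyadic scales, the $P^r$ converge along those scales to a polynomial $P$ with $|f(u)-P(u)|=O(|u|^\alpha)$ on $E$. Necessarily $DP(0)=0$, and the graph of $P$ serves as $\Sigma'$. The argument below is applied first with $m=1$. When $m\ge2$ we may therefore use the bound $|f(u)|\le C|u|^{3/2}$ on $E$.

\emph{Step 1: choice of scales.} Suppose that $\omega(r)/r^\alpha$ is unbounded. The supremum over $r\le r_0$ of $\omega(r)/(r^\alpha+r^{1/2}/n)$ is finite and tends to infinity with $n$. Choose $r_n$ attaining at least half of it, and put $\omega_n=\omega(r_n)$. Then $r_n\to0$, $r_n^\alpha/\omega_n\to0$, and
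\[
\omega(tr_n)\le2\omega_n\max(t^{1/2},t^\alpha),\qquad tr_n\le r_0.
\]
Put $P_n=P^{r_n}$, $E_n=E/r_n$ and $e_n(u)=(f-P_n)(r_nu)/\omega_n$. Sum \eqref{tele} over the scales $2^jr_n$ between $r_n$ and $|u|r_n$. An element of $\mathcal P$ bounded by $1$ on $B_s$ is bounded by $C\max(t,t^m)$ on $B_{ts}$. Since $1/2<1$ and $m<\alpha$, the sums are geometric, and we get
\begin{equation}\label{growth}
|e_n(u)|\le C\max(|u|^{1/2},|u|^\alpha),\qquad u\in E_n,\ |u|\le r_0/(2r_n).
\end{equation}

Let $s_n=r_n^{1-1/(2m)}$. We claim that $\sup_{B_{s_n}}|DP_n|\to0$. By \eqref{remez}, $\sup_{B_{r_n}}|P_n|\le C\sup_{E\cap B_{r_n}}|f|$. For $m=1$ this is $o(r_n)$, and $P_n$ is linear. For $m\ge2$ it is $O(r_n^{3/2})$, so that on $B_{s_n}$ we have $|DP_n|\le Cr_n^{1/2}(s_n/r_n)^{m-1}=Cr_n^{1/(2m)}$.

\emph{Step 2: an approximate functional equation.} Let $v_n\in E_n$ be a bounded sequence, and let $g_n$ be the map $g_y$ with $y=\widehat{r_nv_n}$. Then $g_n\to\mathrm{id}$ in $C^\infty$ and $g_n(0)=O(r_n)$. Define
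\[
\Psi_n(z',z'')=z''-P_n(z'),\qquad \theta_n(u)=\frac{p\,g_n(\widehat{r_nu})}{r_n},\qquad
Q_n(u)=\frac{\Psi_n\big(g_n(r_nu,P_n(r_nu))\big)}{\omega_n}.
\]
We have $\theta_n(0)=v_n$ and $Q_n(0)=e_n(v_n)$, and $D\theta_n\to I$ locally uniformly. Call $u\in E_n$ \emph{admissible} if $g_n(\widehat{r_nu})\in\Sigma$. By \eqref{match}, admissible points fill a fraction $1-o(1)$ of $B_t$, uniformly for bounded $t>0$.

Within distance $O(r_n)$ of the origin, the derivative of $\Psi_n\circ g_n$ with respect to $z''$ is $I+o(1)$. Integrate it along the segment from $(r_nu,P_n(r_nu))$ to $\widehat{r_nu}$. For bounded admissible $u$ this gives, uniformly,
\begin{equation}\label{func}
e_n(\theta_n(u))=Q_n(u)+(I+o(1))\,e_n(u).
\end{equation}

If $S$ is any of the three maps $u\mapsto(u,P_n(u))$, $g_n$ and $\Psi_n$, then $S(s_n\,\cdot)/s_n$ is locally bounded with all its derivatives, uniformly in $n$. The same holds for their composition. With $q=m(2m+1)$ we obtain, locally uniformly,
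\[
|D^qQ_n|\le C(r_n/s_n)^q/\omega_n=Cr_n^\alpha/\omega_n\to0.
\]
Most $u\in B_1$ are admissible and have $\theta_n(u)\in E_n$. At these points $Q_n$ is bounded, by \eqref{growth} and \eqref{func}. Taylor's formula and \eqref{remez} now show that $Q_n$ is a polynomial of degree less than $q$ with bounded coefficients, up to an error which tends to zero locally in $C^1$.

\emph{Step 3: passage to the limit.} It follows from \eqref{growth} and \eqref{func} that
\[
|e_n(\theta_n(u))-e_n(v_n)|\le C|u|^{1/2}\quad\text{for admissible }u\in B_1,
\]
for large $n$, with $C$ depending on the sequence $v_n$ only through its bound. Let $v_n'\in E_n$ be at distance $t\le1/3$ from $v_n$, and let $\theta_n'$ be the corresponding map. The images under $\theta_n$ and $\theta_n'$ of their admissible points in $B_{3t}$ both cover most of $B(v_n,t)$, and so they meet. Hence $|e_n(v_n)-e_n(v_n')|\le Ct^{1/2}$.

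Thus the $e_n$ are uniformly H\"older on bounded parts of $E_n$, and $E_n$ becomes dense in every ball. Along a subsequence, there is a continuous function $e$ on $\R^k$ with $\sup_{E_n\cap B_t}|e_n-e|\to0$ for every $t$. Given $v$, choose $v_n\to v$ and a further subsequence along which $Q_n$ converges. Any $u$ is a limit of admissible points $u_n$ with $\theta_n(u_n)\in E_n$. So \eqref{func} shows that $e(u+v)-e(u)$ is a polynomial in $u$ of degree less than $q$.

All differences of $e$ of order $q+1$ therefore vanish, and $e$ is a polynomial. By \eqref{growth}, $e\in\mathcal P$. But then $P_n+\omega_ne(\cdot/r_n)\in\mathcal P$ approximates $f$ on $E\cap B_{r_n}$ within $o(\omega_n)$. This contradicts the definition of $\omega_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lie}]
A smooth function is flat, meaning that all its derivatives vanish, at a density point of its zero set. So two smooth $k$-dimensional submanifolds have the same jets at a density point of their intersection. The group $G$ acts smoothly on the manifold of $m$-jets of $k$-dimensional submanifolds. If $j^m(y)$ is the $m$-jet of $\Sigma$ at $y$, then \eqref{match} gives
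\begin{equation}\label{jets}
j^m(y)=g_y\,j^m(x),\qquad y\in K,\ m\ge1.
\end{equation}

\emph{Step 1: the subgroup.} Choose coordinates $(u,v)$ with $x=0$ and $\Sigma=\{v=0\}$. The jet of a graph $v=\psi(u)$ has coordinates $(u,(\partial^\nu\psi(u))_{|\nu|\le m})$. Write $(\xi',\xi'')$ for the components of the vector field of an element $\xi$ of the Lie algebra $\mathfrak g$. Then
\begin{equation}\label{prol}
\frac d{dt}\Big|_{t=0}\exp(t\xi)\,j^m(x)=\big(\xi'(0),(\partial_u^\nu\xi''(0))_{|\nu|\le m}\big).
\end{equation}
Let $\mathfrak l$ be the set of $\xi$ for which $u\mapsto\xi''(u,0)$ is flat at $0$. The formula for the bracket of vector fields shows that $\mathfrak l$ is a subalgebra. Let $L$ be the corresponding connected subgroup. As $\mathfrak g$ is finite dimensional, we can fix $m$ such that vanishing of the derivatives of order at most $m$ already characterizes $\mathfrak l$. By \eqref{prol}, the stabilizer $S$ of $j^m(x)$ has its Lie algebra inside $\mathfrak l$.

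The map $g\mapsto gj^m(x)$ has constant rank, so it sends a small neighbourhood of the identity onto a submanifold. By \eqref{jets}, this submanifold contains $j^m(y)$ for all $y\in K$ near $x$. Since $K$ has density one in $\Sigma$ at $x$, its tangent space contains $(w,0)$ for every $w\in\R^k$. By \eqref{prol}, the values at $x$ of the fields in $\mathfrak l$ fill $T_x\Sigma$. Thus $Lx$ has dimension $k$.

A piece of $Lx$ through $x$ is a smooth graph $v=\psi(u)$ with $\psi(0)=0$. On it $\xi''=D\psi\,\xi'$ for all $\xi\in\mathfrak l$. Hence $|D\psi(u)|\le C_N(|\psi(u)|+|u|^N)$ for every $N$. By induction on the order of vanishing, $\psi$ is flat at $0$.

\emph{Step 2: $g_y$ is very close to $L$.} Near the identity put $\delta(g)=\dist(\log g,\mathfrak l)$. In logarithmic coordinates multiplication is smooth and maps $\mathfrak l\times\mathfrak l$ into $\mathfrak l$. So, near the identity,
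\begin{equation}\label{delta}
\delta(gg')\le C(\delta(g)+\delta(g')),\qquad\delta(g^{-1})=\delta(g),\qquad\delta=0\text{ on }S.
\end{equation}
For $y=(u,0)\in K$ near $x$, choose a small $\xi\in\mathfrak l$ such that $a=\exp\xi$ sends $x$ to $(u,\psi(u))$. Then $aj^m(x)$ is the jet of $\psi$ at $u$. By flatness it is within $O(|u|^N)$ of $j^m(y)=g_yj^m(x)$. By the constant rank theorem, $a^{-1}g_y$ is within $O(|u|^N)$ of $S$. With \eqref{delta} this gives
\begin{equation}\label{Om}
\Omega(t):=\sup\{\delta(g_y):y\in K,\ |y|\le t\}=O(t^N)\quad\text{for every }N.
\end{equation}

\emph{Step 3: $g_y$ lies in $L$.} Let $t$ be small, and let $y\in K$ with $|y|\le3t/2$. By density there is $y_1\in K$ with $|y_1|\le t$ and $|y-y_1|\le2t/3$. Both $g_y$ and $g_{y_1}$ are $C^1$-close to the identity. By \eqref{match}, each of the sets $g_y(K\cap B(x,t))$ and $g_{y_1}(K\cap B(x,t))$ covers all but $o(t^k)$ of $\Sigma\cap B(y,t/4)$. So their intersection has a density point $g_y(z)=g_{y_1}(z_1)$, with $z,z_1\in K\cap B(x,t)$.

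At this point $g_y\Sigma$ and $g_{y_1}\Sigma$ have the same jets. By \eqref{jets}, $g_yg_z=g_{y_1}g_{z_1}s$ for some $s\in S$, and $s$ is near the identity because the other factors are. Now \eqref{delta} gives $\Omega(3t/2)\le C\Omega(t)$. Iterating, for small $t_0$,
\[
\Omega(t_0)\le C^i\,\Omega((2/3)^it_0),
\]
and the right side tends to zero by \eqref{Om}. Hence $g_y\in L$, and $y=g_y(x)\in Lx$, for all $y\in K$ with $|y|\le t_0$.
\end{proof}

\end{document}
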